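# Privacy for Federated Learning from User Sampling and Wireless Aggregation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning over a multiple access channel in which each of $K$ users secretly participates with probability $p$. For $p$ of order $K^{-1/2}$, Mohamed, Chang and Tandon obtained central privacy leakage $\mathcal O(K^{-3/4})$ by having every participant add private Gaussian noise. We ask whether this noise is needed. In a *noise-free* scheme, the participation decisions are the only secret randomness, although public randomness is allowed. Let the gradients have dimension $d$ and norm at most $L$. Suppose that $p$ and $1/(Kp)$ are polynomially small, $1/K\le\epsilon\le p$, and $\delta\le 1/(Kd)$ is inverse polynomial in $K$. We show that the least second moment of an unbiased, noise-free, $(\epsilon,\delta)$-private gradient estimate is
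$$L^2\Big(1+\frac{d}{Kp}+\frac{d}{K^2\epsilon^2}\Big),$$
up to logarithmic factors. The term $d/(Kp)$ is the price of removing the noise. For $p=K^{-1/2}$ it meets the last term at $\epsilon=K^{-3/4}$. Up to logarithms, the known guarantee therefore needs no private noise, while relaxing $\epsilon$ towards $p$ cannot improve the second moment without it. The converse shows that one noise-free iteration conveys only $\mathcal O(Kp\log^2K)$ nats about a $d$-bit source, for any encoders, receiver, power and bandwidth. We also give a lower bound on the number of iterations for memoryless users, and nearly matching bounds on the bias when public randomness is unavailable.

## I. Introduction

In federated stochastic gradient descent (FedSGD), a parameter server (PS) repeatedly estimates the average of the users' gradients. A wireless channel adds simultaneous transmissions, so the PS receives a sum rather than the individual terms. This helps with differential privacy (DP), because the noise of each user protects all the others [2]. Mohamed, Chang and Tandon [1] combined this effect with amplification by sampling [3] and obtained leakage $\mathcal O(K^{-3/4})$ per iteration. Hasırcıoğlu and Gündüz [4] studied a related anonymous scheme. In these works, sampling and aggregation strengthen a guarantee that comes from private artificial noise. The bound of [1] becomes infinite when that noise is removed.

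Several works try to do without artificial noise. Receiver noise can replace it [5], but then the users must trust what the PS tells them about the channel [4]. Sampling gives DP for histograms if small counts are suppressed [6], [7], which requires a trusted nonlinear step. Zhang et al. [8] examine when the randomness of stochastic gradients is enough, and their positive results need assumptions on its distribution. A trusted curator can answer $d$ counting queries with about $\log d$ random bits, at some cost in accuracy [9]; see also [10], [11]. Scarcity of secret randomness therefore does not by itself limit the dimension of a private release.

This leads to the following question. *Can sampling and aggregation create worst-case privacy, rather than only amplify it? If so, how far can the guarantees of [1] be taken without private noise?*

| Secret randomness | $\epsilon=K^{-1}$ | $\epsilon=K^{-3/4}$ | $\epsilon=K^{-1/2}$ |
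|---|---|---|---|
| Sampling and Gaussian noise [1] | $d$ | $d/\sqrt K$ | $d/K$ |
| Sampling alone (Corollary 1) | $d$ | $d/\sqrt K$ | $d/\sqrt K$ |

**Table I.** Optimal second moment of an unbiased gradient estimate, up to logarithmic factors, for $L=1$, $p=K^{-1/2}$, $d\ge K$ and inverse-polynomial $\delta\le1/(Kd)$.

**Main Contributions:** The following results hold in the parameter range fixed in Section II.

1. We give an explicit noise-free scheme with public randomness. It matches the privacy and convergence bounds of [1] up to logarithmic factors (Theorem 1).
2. We bound the information that any private noise-free scheme can deliver in one iteration (Theorem 2). The bound also holds for modular secure aggregation. Its exponent is unchanged if each user has $o(\log K)$ additional private bits.
3. We deduce the privacy–accuracy tradeoff for $1/K\le\epsilon\le p$ up to logarithms, and a lower bound on the number of iterations of adaptive algorithms with memoryless users (Theorem 3).
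4. Without public randomness, we show that the optimal bias over the wireless channel is $L\min\{1,d/(Kp)\}$ up to logarithms, once $d\ge C\log^2K$ (Theorem 4).

The main converse uses additive combinatorics. Privacy forces the law of the aggregate to overlap with its own translates by message differences, and a law of small entropy can do so in only a few independent directions. We know of no earlier converse for general encoders in this model.

*Notations:* Logarithms are natural, $h(\cdot)$ is the binary entropy, and $\|\cdot\|$ is the Euclidean norm. The symbols $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hide powers of $\log K$.

## II. System Model

*Wireless Channel Model:* User $k$ holds a gradient $\mathbf g_k\in\mathbb R^d$ with $\|\mathbf g_k\|\le L$. It participates when $B_k=1$, where the $B_k$ are independent Bernoulli($p$) variables hidden from the PS. Write $m=Kp$. After channel inversion, the PS receives
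$$\mathbf y=\sum_{k=1}^K B_k\,\phi_k(\mathbf g_k,r_k,W).\tag{1}$$
Here $W$ is public randomness, and $r_k$ is a private seed of $b$ uniform bits, with $2^b\le K$. The variables $W$, $B_k$, $r_k$ are independent of each other and of the gradients. The encoders $\phi_k$ are arbitrary public maps into $\mathbb R^n$, where $n$ is the number of channel uses.

A scheme is **noise-free** if $b=0$. It is **deterministic** if, in addition, $W$ is constant. As in [4], receiver noise is not trusted for privacy, so it is omitted from (1).

*Federated Learning Problem:* From $(W,\mathbf y)$, the PS forms an estimate $\hat{\mathbf g}$ of $\bar{\mathbf g}=\frac1K\sum_k\mathbf g_k$. Its *bias* is $\sup\|\mathbb E\hat{\mathbf g}-\bar{\mathbf g}\|$ and its *second moment* is $G^2=\sup\mathbb E\|\hat{\mathbf g}\|^2$, with suprema over all gradients.

Let the loss $F$ be $\lambda$-strongly convex and $\mu$-smooth with respect to its minimizer $\mathbf w^*$. With unbiased estimates and step size $1/(\lambda t)$, projected SGD satisfies [12]
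$$\mathbb E F(\mathbf w_T)-F(\mathbf w^*)\le \frac{2\mu G^2}{\lambda^2T}.\tag{2}$$
The convergence analysis of [1] also proceeds by bounding $G^2$. For a fixed noise level per user, it gives $G^2=\mathcal O(L^2(1+d/m))$.

*Privacy Definitions:* Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(\mathcal S)\le e^\epsilon Q(\mathcal S)+\delta$ and $Q(\mathcal S)\le e^\epsilon P(\mathcal S)+\delta$ for every event $\mathcal S$.

**Definition 1.** A scheme is $(\epsilon,\delta)$-DP if the laws of $(W,\mathbf y)$ are $(\epsilon,\delta)$-close for any two inputs that differ in one user's gradient.

Every scheme is $(0,p)$-DP, so only $\delta<p$ is of interest.

*Parameter Range:* Throughout, $\gamma\in(0,1/2)$ is a fixed constant, $K^{\gamma-1}\le p\le K^{-\gamma}$, and $K$ is large in terms of $\gamma$. This range contains the choice $p\asymp K^{-1/2}$ of [1]. The positive constants $c,C$ depend only on $\gamma$.

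## III. Main Results & Discussions

### A. Privacy Analysis without Artificial Noise

We begin with achievability. Some users act as *helpers* and send a fixed public vector whenever they are sampled. The identity of a sampled helper encodes one digit of a random integer, and the channel assembles the digits.

**Theorem 1** (Noise-free scheme). *Let $1/K\le\epsilon\le p$ and $K^{-1/\gamma}\le\delta\le1/2$. For every $d$, there is an unbiased noise-free scheme with $n\le\min\{d,m\}$ that is $(\epsilon,\delta)$-DP for every value of $W$ and satisfies*
$$G^2\le CL^2\Big(1+\frac{d\log K}{m}+\frac{d\log^2K}{K^2\epsilon^2}\Big).\tag{3}$$

The proof is in Appendix B. At $\epsilon=\sqrt{p\log K/K}$, the bound is $\mathcal O(L^2(1+d\log K/m))$. For $p\asymp K^{-1/2}$, this recovers both the $K^{-3/4}$ leakage and the convergence bound of [1], up to logarithms.

**Remark 1.** At this value of $\epsilon$, each transmission has energy $\mathcal O(mL^2)$. For $d\ge m$, that is at most the order used in [1]. Receiver noise of variance $N_0$ preserves privacy and unbiasedness, and adds $\mathcal O(dN_0/m^2)$ to (3).

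The scheme uses at most $m$ dimensions of the channel, however large the model is. The next theorem shows that for $\epsilon\le p$ and small $\delta$, more dimensions can help only by logarithmic factors.

**Theorem 2** (Information per iteration). *Consider an $(\epsilon,\delta)$-DP scheme with $\epsilon\le1$, whose encoders take values in $\mathbb R^n$ for any $n$, or in any countable abelian group. Let the gradients be arbitrary functions of a random variable $X$ on a finite set $\mathcal X$, independent of the randomness of the scheme. Then*
$$I(X;W,\mathbf y)\le C\,4^b\,(m+K\epsilon)\log^2K+2^{b+1}K\delta\log|\mathcal X|.\tag{4}$$

The proof is in Appendix C. All $K$ gradients may change together with $X$. Thus (4) limits what the PS learns about the whole population, which is information that DP is meant to let through.

### B. Convergence Rate of Noise-Free FL

We now turn (4) into lower bounds for learning. An *adaptive algorithm* chooses, in each iteration, a model and an $(\epsilon,\delta)$-DP scheme as functions of its earlier observations. The randomness in (1) is fresh in every iteration. Users are *memoryless*: as in [1], their encoders do not depend on their earlier private randomness.

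**Theorem 3** (Lower bounds). *Let $1/K\le\epsilon\le1$ and $\delta\le1/(Kd)$. Put $\mathcal C=C\,4^b(m+K\epsilon)\log^2K$, with $C$ large enough. The following hold for schemes as in Theorem 2.*

*(a) Every unbiased scheme has*
$$G^2\ge cL^2\Big(1+\frac d{\mathcal C}+\frac{d}{K^2\epsilon^2}\Big).$$

*(b) For every $\lambda>0$ and every adaptive algorithm with $T$ iterations, there is a loss $F(\mathbf w)=\frac\lambda2\|\mathbf w-\mathbf w^*\|^2$ on the ball of radius $L/(2\lambda)$, shared by all users, for which the output $\hat{\mathbf w}$ satisfies*
$$\mathbb EF(\hat{\mathbf w})-F(\mathbf w^*)\ge\frac{L^2}{8\lambda}\Big(1-\frac{2T\mathcal C}{d}\Big).$$

The proof is in Appendix D. The term $d/(K^2\epsilon^2)$ is the known cost of DP for unbiased estimation (see, e.g., [13]). The new term is $d/\mathcal C$. Since $K\epsilon\le m$ when $\epsilon\le p$, Theorems 1 and 3 give the following.

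**Corollary 1** (Tradeoff). *Let $1/K\le\epsilon\le p$ and $K^{-1/\gamma}\le\delta\le1/(Kd)$. The least second moment of an unbiased, noise-free, $(\epsilon,\delta)$-DP scheme is*
$$\tilde\Theta\Big(L^2\Big(1+\frac dm+\frac d{K^2\epsilon^2}\Big)\Big).$$
*The upper and lower bounds differ by a factor $\mathcal O(\log^3K)$.*

**Remark 2.** Private Gaussian noise removes the term $d/m$. Consider the scheme of [1] with common noise variance $\sigma^2$. Except with probability $e^{-\Omega(m)}$, the number of participants lies in $[m/2,2m]$. Given that number, the participants form a uniform subset. Amplification by sampling without replacement [3] then allows $\sigma^2=\mathcal O(L^2p\log K/(K\epsilon^2))$, so
$$G^2=\mathcal O\big(L^2(1+d\log K/(K^2\epsilon^2))\big).$$
Up to logarithms, private noise is therefore unnecessary for $\epsilon\le\sqrt{p/K}$. For $\sqrt{p/K}\le\epsilon\le p$ and $d\ge K^2\epsilon^2$, removing it costs a factor $\tilde\Theta(K\epsilon^2/p)$.

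Our last result concerns public randomness. Without it, a loss appears even when $d$ is much smaller than $m$.

**Theorem 4** (Deterministic schemes). *Let $\epsilon\le1$, $\delta\le p/2$ and $d\ge C\log^2K$. Every deterministic $(\epsilon,\delta)$-DP scheme over $\mathbb R^n$, for any $n$ and any receiver, has bias at least*
$$cL\min\Big\{1,\frac{d}{m\log K}\Big\}.$$
*Conversely, under the hypotheses of Theorem 1, some deterministic $(\epsilon,\delta)$-DP scheme has bias at most $CL\min\{1,d\log K/m\}$.*

The proof is in Appendix E. A user with many possible messages can be given a gradient that makes it invisible to a suitable test, so its participation protects nobody. Many users must therefore have few possible messages, and they cannot describe their gradients.

## IV. Examples

We illustrate the results at $p=K^{-1/2}$ and $\delta=K^{-2}$.

**Large model:** Let $d=K$, and ask for excess loss $L^2/(16\lambda)$ on the quadratics of Theorem 3(b). With Gaussian noise and leakage $K^{-1/2}$ per iteration, $\mathcal O(\log K)$ iterations suffice, by (2) and Remark 2. For noise-free algorithms, $\tilde\Theta(\sqrt K)$ iterations are necessary and sufficient at every leakage between $K^{-3/4}$ and $K^{-1/2}$. Even at leakage $K^{-1/4}$, they need $\tilde\Omega(K^{1/4})$ iterations.

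**Small model:** Let $d=K^{1/3}$ and $\epsilon=K^{-3/4}$. With public randomness, Theorem 1 gives an unbiased estimate with $G^2=\mathcal O(L^2)$. Without it, the optimal bias is $\tilde\Theta(LK^{-1/6})$. This exceeds the sampling error $L/\sqrt m=LK^{-1/4}$.

## V. Conclusion & Future Directions

With public randomness, secret sampling and aggregation reach the $K^{-3/4}$ operating point of [1] on their own, up to logarithms. For large models and $\epsilon\le p$, that point is the corner of the noise-free tradeoff.

Several questions remain open. Our bounds differ by logarithmic factors, and we do not know whether the term $K\epsilon$ in (4) is needed when $\epsilon>p$. Replacing $4^b$ by a polynomial in $b$ would give a much stronger lower bound on the randomness needed for private aggregation. Users that store their past participation decisions are also outside our converse.

## Appendix A: Standard Tools

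**Fact 1** (Composition [14]). If $P_i,Q_i$ are $(\epsilon_i,\delta_i)$-close, then for every $\tilde\delta\in(0,1)$ the product laws are $(\epsilon',\tilde\delta+\sum_i\delta_i)$-close, where
$$\epsilon'=\tfrac12\sum_i\epsilon_i^2+\Big(2\log(1/\tilde\delta)\sum_i\epsilon_i^2\Big)^{1/2}.$$

**Fact 2.** If $X$ is uniform on $\{\pm1\}^d$, then $\mathbb E\|\mathbb E[X\mid V]\|^2\le2I(X;V)$ for every $V$.

This follows from $I(X;V)\ge\sum_iI(X_i;V)$ and Pinsker's inequality.

**Fact 3** (Entropic uncertainty [15]). Let $Q$ be a finitely supported law on a discrete abelian group. For a character $\chi$, put $\Phi(\chi)=|\sum_y\sqrt{Q(y)}\chi(y)|^2$. With respect to the Haar probability measure on the dual group, $\int\Phi=1$ and $\int\Phi\log\Phi\le H(Q)$.

To see this, let $f=\sqrt Q$. The Hausdorff–Young inequality gives $\log\|\hat f\|_{1/(1-t)}\le\log\|f\|_{1/t}$ for $1/2\le t<1$, with equality at $t=1/2$. The derivatives of the two sides there are $\int\Phi\log\Phi$ and $H(Q)$.

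## Appendix B: Proof of Theorem 1

Building privacy noise from many parties' coins goes back to [16]. Random projection before private aggregation appears in [17], and a normalized projection appears in [18]. Here the noise must come from the participation decisions alone. We first analyze the noise that the helpers will produce.

**Lemma 1.** *Let $M$ be even, $s\ge3$ and $\delta\le1/2$. Let $\mathbf z\in\mathbb Z^n$ have independent coordinates, each a sum of $s$ independent uniform variables on $\{0,\dots,M-1\}$. Let $\mathbf q\in\mathbb Z^n$ satisfy $\rho:=2\|\mathbf q\|/M\le1$. Then the laws of $\mathbf z$ and $\mathbf z+\mathbf q$ are*
$$\big(5\rho\sqrt{\log(2/\delta)},\ \delta/2+4ne^{-s/18}\big)\text{-close}.$$

*Proof.* Let $f$ be the law of one coordinate $Z$. It is log-concave and supported on an interval, being a convolution of such laws. Write $Z=(M/2)S+Z'$, where $S\sim\mathrm{Bin}(s,1/2)$ is independent of $Z'$.

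Call $z$ *good* if $f(z)>0$ and $\Pr(s/3\le S\le2s/3\mid Z=z)\ge1/2$. By the inequalities of Hoeffding and Markov, $Z$ is good except with probability $4e^{-s/18}$. Shifting the binomial index gives
$$\frac{f(z+M/2)}{f(z)}\ge\mathbb E\Big[\frac{s-S}{S+1}\,\Big|\,Z=z\Big],\qquad \frac{f(z-M/2)}{f(z)}\ge\mathbb E\Big[\frac{S}{s-S+1}\,\Big|\,Z=z\Big].$$
For good $z$, both ratios are at least $1/6>e^{-2}$.

The function $\psi(t)=\log f(z+t)-\log f(z)$ is concave and vanishes at $0$. Hence $\psi(t)\ge-4|t|/M$ for integers $|t|\le M/2$. Concavity also gives $\psi(t)\le-\psi(-t)\le4|t|/M$. So $Z$ and $Z+t$ are $(4|t|/M,4e^{-s/18})$-close.

Apply Fact 1 with $\tilde\delta=\delta/2$ and $\sum_i\epsilon_i^2=4\rho^2$. It gives $\epsilon'=2\rho^2+2\rho\sqrt{2\log(2/\delta)}\le5\rho\sqrt{\log(2/\delta)}$. ∎

*Parameters.* Let $\beta=2\lfloor1/(2p)\rfloor$, so that $1/2\le\beta p\le1$. Let $\ell$ be the least integer with $M:=\beta^\ell\ge K^4$. Then $\ell\le C$. Set
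$$s=\lceil18\log(K^2/\delta)\rceil,\qquad n=\min\Big\{d,\Big\lfloor\frac K{24s\ell\beta}\Big\rfloor\Big\},\qquad \Delta=\frac{80\,pL\sqrt{\log(2/\delta)}}{\epsilon M}.$$
For large $K$ we have $s\le C\log K$, $\ \min\{d,cm/\log K\}\le n\le m$, and $\Delta\sqrt n\le L/K$.

*Public randomness.* The variable $W$ has three independent parts:

- a uniform permutation of the users, which assigns the roles below;
- the first $n$ rows $\Pi$ of a uniform $d\times d$ orthogonal matrix;
- a uniform vector $\mathbf v\in[0,1)^n$.

*Helpers.* For every coordinate $i\le n$ and digit position $j\in\{0,\dots,\ell-1\}$, form $12s$ cells of $\beta$ users, all cells being disjoint. When sampled, member $t\in\{0,\dots,\beta-1\}$ of such a cell sends
$$\Delta\Big(t-\frac{\beta-1}2\Big)\beta^j\mathbf e_i.$$
There are $J=12s\ell\beta n\le K/2$ helpers.

*Other users.* Put $\mathbf u_k=\|\mathbf g_k\|\,\Pi\mathbf g_k/\|\Pi\mathbf g_k\|$, or $\mathbf 0$ if $\Pi\mathbf g_k=\mathbf 0$. When sampled, user $k$ sends $\Delta\mathbf q_k$, where $\mathbf q_k=\lfloor\mathbf u_k/\Delta+\mathbf v\rfloor$ coordinatewise. Then $\|\Delta\mathbf q_k\|\le2L$ and $\mathbb E_{\mathbf v}[\Delta\mathbf q_k]=\mathbf u_k$.

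*Receiver.* With $\kappa=\mathbb E\|\Pi\mathbf e_1\|$, the PS outputs
$$\hat{\mathbf g}=\frac{\Pi^{\mathsf T}\mathbf y}{\kappa\,p\,(K-J)}.$$

*Privacy.* Fix $W$. A helper's gradient is never used, so consider another user $k$.

A cell has exactly one participant with probability $\beta p(1-p)^{\beta-1}\ge1/(2e)>1/6$. By Chernoff's bound, every pair $(i,j)$ has at least $s$ such cells, except with probability $n\ell e^{-s/4}$. On this event, select the first $s$ of them for each pair. Condition on all cell counts and on the decisions of all users other than $k$ outside the selected cells.

The participants of the selected cells are then independent and uniform. They supply the base-$\beta$ digits of $s$ independent uniform variables on $\{0,\dots,M-1\}$ in each coordinate. So the aggregate of all users other than $k$ is a constant plus $\Delta\mathbf z$, with $\mathbf z$ as in Lemma 1.

Let $\nu$ be the law of this aggregate given only $W$, and let $\nu_{\mathbf q}$ be its translate by $\Delta\mathbf q$. Let $\mathbf q,\mathbf q'$ be two possible values of $\mathbf q_k$. Differences among $\mathbf 0,\mathbf q,\mathbf q'$ have norm at most $4L/\Delta$, so Lemma 1 applies with $\rho\le8L/(\Delta M)\le1$. Also $\delta/2+4ne^{-s/18}+n\ell e^{-s/4}\le\delta$. Averaging over the conditioning shows that $\nu,\nu_{\mathbf q},\nu_{\mathbf q'}$ are pairwise $(\epsilon',\delta)$-close, with $\epsilon'=\epsilon/(2p)\le1/2$.

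The law of $\mathbf y$ is $P_{\mathbf q}=(1-p)\nu+p\nu_{\mathbf q}$. For any event $\mathcal S$,
$$P_{\mathbf q}(\mathcal S)-P_{\mathbf q'}(\mathcal S)\le p(e^{\epsilon'}-1)\min\{\nu(\mathcal S),\nu_{\mathbf q'}(\mathcal S)\}+p\delta\le\epsilon P_{\mathbf q'}(\mathcal S)+\delta .$$
This proves $(\epsilon,\delta)$-DP.

*Unbiasedness.* The vectors of each cell sum to zero, so the helpers' aggregate has mean zero. Orthogonal invariance gives $\mathbb E[\Pi^{\mathsf T}\mathbf u_k]=\kappa\mathbf g_k$. Each user is a non-helper with probability $(K-J)/K$. Hence $\mathbb E\hat{\mathbf g}=\bar{\mathbf g}$.

*Second moment.* Each coordinate of the helpers' aggregate has variance at most
$$\Delta^2\sum_{j<\ell}12s\cdot p\cdot\frac{\beta(\beta^2-1)}{12}\,\beta^{2j}\le s(\Delta M)^2.$$
Given $W$, this aggregate is centered and independent of the other transmissions. So
$$\mathbb E\|\mathbf y\|^2\le4L^2(m^2+m)+ns(\Delta M)^2.$$
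The variable $\|\Pi\mathbf e_1\|$ has second moment $n/d$ and fourth moment $\frac{n(n+2)}{d(d+2)}\le3n^2/d^2$. Hölder's inequality gives $\kappa^2\ge n/(3d)$. Therefore
$$G^2\le\frac{12d}{nm^2}\big(8L^2m^2+ns(\Delta M)^2\big),$$
and substituting the parameters gives (3). ∎

## Appendix C: Proof of Theorem 2

For a finitely supported law $Q$ on an abelian group, define its affinity with its translate by $a$:
$$\alpha_Q(a)=\sum_y\sqrt{Q(y)Q(y-a)}.$$
A finite set $\mathcal A$ is *dissociated* if no nontrivial combination of its elements with coefficients in $\{-1,0,1\}$ vanishes.

The next lemma is a weighted relative of the bound of Shkredov and Yekhanin on popular differences [21]. Its proof combines Fact 3 with the entropic approach [20] to Chang's lemma [19].

**Lemma 2.** *If $\mathcal A$ is dissociated, then $\sum_{a\in\mathcal A}\alpha_Q(a)^2\le2H(Q)$.*

*Proof.* Work in the discrete group generated by $\mathcal A$ and the support of $Q$. Take $\Phi$ from Fact 3, and write $\alpha_a=\alpha_Q(a)$. Parseval's identity gives $\int\Phi(\chi)\operatorname{Re}\chi(a)\,d\chi=\alpha_a$.

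Put $\Psi(\chi)=\sum_a\alpha_a\operatorname{Re}\chi(a)$. Since $e^{tx}\le\cosh t+x\sinh t$ for $|x|\le1$,
$$\int e^\Psi\le\int\prod_a\big(\cosh\alpha_a+\operatorname{Re}\chi(a)\sinh\alpha_a\big)=\prod_a\cosh\alpha_a\le e^{\frac12\sum_a\alpha_a^2}.$$
The equality holds because, by dissociation, every other term of the expanded product is a multiple of a nontrivial character. The Gibbs variational inequality and Fact 3 now give
$$\sum_a\alpha_a^2=\int\Phi\Psi\le\int\Phi\log\Phi+\log\int e^\Psi\le H(Q)+\frac12\sum_a\alpha_a^2.\qquad∎$$

We turn to the theorem. Put $N=2^b$ and $H_0=Kh(p)+m\log N\le Cm\log K$. Fix a value of $W$, and define the following conditional laws.

- $Q$ is the law of $\mathbf y$ when all gradients are zero. It satisfies $H(Q)\le H_0$.
- $Q_k$ is the law of the same sum with user $k$ omitted, and $Q_k^u$ is its translate by $u$.
- $P_{k,x}$ is the law of $\mathbf y$ when user $k$ holds $\mathbf g_k(x)$ and all others hold zero.

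Call $(k,x)$ *regular* if the measure $\xi=(P_{k,x}-e^\epsilon Q)_+$ has mass at most $p/(2N)$. By DP, the average of this mass over $W$ is at most $\delta$. So each pair is irregular with probability at most $2N\delta/p$ over $W$.

Let $E$ be the event that $(k,X)$ is irregular for some participant $k$. Participation is independent of $(W,X)$, so
$$\Pr(E)\le Kp\cdot\frac{2N\delta}p=2NK\delta.\tag{5}$$

*Step 1: regular messages have large affinity.* Let $(k,x)$ be regular, and let $u$ be any message that user $k$ can send on input $\mathbf g_k(x)$. Let $v_{k,1},\dots,v_{k,N}$ be its messages on input zero, one for each seed, and put $v_{k,0}=0$. Then
$$(1-p)Q_k+\frac pNQ_k^u\le P_{k,x}\le e^\epsilon\Big((1-p)Q_k+\frac pN\sum_{i=1}^NQ_k^{v_{k,i}}\Big)+\xi.$$
Rearranging, and using $e^\epsilon-1\le2\epsilon$, gives
$$Q_k^u\le\sum_{i=0}^Nc_i\,Q_k^{v_{k,i}}+\frac Np\xi,\qquad c_0=\frac{2N\epsilon}p,\quad c_1=\dots=c_N=e .$$
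The last measure has mass at most $1/2$. Hence
$$\frac12\le\sum_y\min\Big\{Q_k^u(y),\sum_ic_iQ_k^{v_{k,i}}(y)\Big\}\le\sum_{i=0}^N\sqrt{c_i}\;\alpha_{Q_k}(u-v_{k,i}).$$
We have $(\sum_i\sqrt{c_i})^2\le6N^2(1+\epsilon/p)$. Also $Q\ge(1-p)Q_k$ pointwise, so $\alpha_Q\ge\alpha_{Q_k}/2$. Thus, for some $i$, the difference $u-v_{k,i}$ belongs to
$$\mathcal D=\Big\{a:\ \alpha_Q(a)^2\ge\frac1{96N^2(1+\epsilon/p)}\Big\}.$$
This finite set depends on $W$, but not on $k$ or $x$.

*Step 2: all users share few generators.* Let $\mathcal A$ be a maximal dissociated subset of $\mathcal D$. By Lemma 2,
$$|\mathcal A|\le192N^2(1+\epsilon/p)H_0.\tag{6}$$
By maximality, every element of $\mathcal D$ is a $\{-1,0,1\}$-combination of $\mathcal A$. Outside $E$, we can therefore write
$$\mathbf y=\sum_{k=1}^Kv_{k,i_k}+\sum_{a\in\mathcal A}z_a\,a,\tag{7}$$
where the $z_a$ are integers with $|z_a|\le K$, and $i_k=0$ for every non-participant.

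*Step 3: counting.* Let $V$ consist of the indicator of $E$ and the integers $(i_k),(z_a)$. Choose the integers by a fixed rule, and set them to zero on $E$. Given $W$, each $i_k$ is nonzero with probability at most $p\le1/2$, so its entropy is at most $h(p)+p\log N$. Hence
$$H(V\mid W)\le\log2+H_0+\mathbb E|\mathcal A|\log(2K+1).$$
Outside $E$, the pair $(V,W)$ determines $\mathbf y$ by (7). Since $X$ is independent of $W$,
$$I(X;W,\mathbf y)\le H(V\mid W)+I(X;\mathbf y\mid V,W)\le H(V\mid W)+\Pr(E)\log|\mathcal X|.$$
Substituting (5) and (6), with $(1+\epsilon/p)m=m+K\epsilon$, proves (4). ∎

## Appendix D: Proof of Theorem 3

Let $X$ be uniform on $\mathcal X=\{\pm1\}^d$. Since $\delta\le1/(Kd)$, the right side of (4) is at most $\mathcal C$.

*(a)* Give every user the gradient $\mathbf g=LX/\sqrt d$. Unbiasedness, the Cauchy–Schwarz inequality and Fact 2 give
$$L^2=\mathbb E\langle\hat{\mathbf g},\mathbf g\rangle=\mathbb E\big\langle\hat{\mathbf g},\mathbb E[\mathbf g\mid W,\mathbf y]\big\rangle\le G\,L\sqrt{2\mathcal C/d}.$$
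So $G^2\ge L^2d/(2\mathcal C)$. Jensen's inequality gives $G^2\ge L^2$.

For the remaining term, let $Q$ be the law of $\hat{\mathbf g}$ when all gradients are zero. Some coordinate $i$ has $\mathbb E_Q\hat g_i^2\le G^2/d$. Let $P$ be the law after $j=\lceil1/\epsilon\rceil\le K$ users switch to $L\mathbf e_i$. Since $j\epsilon\le2$, applying DP $j$ times shows that $(P-e^2Q)_+$ has mass at most $je^2\delta\le e^2/d$. This measure is dominated by $P$, so the Cauchy–Schwarz inequality gives
$$\frac L{K\epsilon}\le\frac{jL}K=\mathbb E_P\hat g_i\le e^2\,\mathbb E_Q|\hat g_i|+\frac{eG}{\sqrt d}\le\frac{(e^2+e)G}{\sqrt d}.$$
Averaging the three lower bounds on $G^2$ proves (a).

*(b)* Take $\mathbf w^*=LX/(2\lambda\sqrt d)$. On the given ball, the gradient $\lambda(\mathbf w-\mathbf w^*)$ has norm at most $L$.

Condition on the observations before iteration $t$. The model and the scheme are then fixed, the gradients are functions of $X$, and the new randomness is independent of $X$. Theorem 2 applies to the conditional law of $X$. By the chain rule, the full transcript $V$ has $I(X;V)\le T\mathcal C$. Fact 2 gives
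$$\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\ge\frac{L^2}{4\lambda^2}-\mathbb E\big\|\mathbb E[\mathbf w^*\mid V]\big\|^2\ge\frac{L^2}{4\lambda^2}\Big(1-\frac{2T\mathcal C}d\Big).$$
Multiply by $\lambda/2$, and choose a value of $X$ for which the loss is at least its average. ∎

## Appendix E: Proof of Theorem 4

Let $M_k\le\infty$ be the number of distinct messages of user $k$. Order the users so that $M_1\le\dots\le M_K$.

**Lemma 3.** *For a deterministic $(\epsilon,\delta)$-DP scheme over $\mathbb R^n$ with $\epsilon\le1$ and $\delta\le p/2$, and every $0\le j<K$,*
$$\log M_{j+1}\le C(jp+\log K)\log K.$$

*Proof.* Give the first $j$ users gradient zero, and let $r=\lceil e^2jp+2\log K\rceil$. The probability that more than $r$ of them participate is at most $(ejp/r)^r\le K^{-2}$. Let $\mathcal T$ be the set of sums of messages of at most $r$ of these users, so $|\mathcal T|\le K^r$. Put
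$$\eta=\frac1{16K|\mathcal T|^2},\qquad R=\lceil4K/\eta^2\rceil.$$
Since $\log R\le Cr\log K$, it suffices to rule out $M_{j+1}\ge R$.

Suppose that $M_{j+1}\ge R$. For each $k>j$, choose a set $\mathcal A_k$ of $R$ messages of user $k$. As $R>|\mathcal T|^2$, there is $a^*\in\mathcal A_K\setminus(\mathcal T-\mathcal T)$. Let $\Gamma\subset\mathbb R^n$ be the group generated by $\mathcal T$ and these sets. Let $\theta:\Gamma\to\mathbb R/\mathbb Z$ be a Haar-random homomorphism, and write $|\cdot|$ for the distance to $0$ in $\mathbb R/\mathbb Z$.

Because $\Gamma$ is torsion-free, $\theta(a)$ is uniform for every $a\ne0$. For the same reason, for each integer $t\ne0$, the functions $e^{2\pi\mathrm i t\theta(a)}$ with $a\in\mathcal A_k$ are orthonormal.

Let $\psi$ be the triangular density on $\mathbb R/\mathbb Z$ supported on $[-\eta,\eta]$. Its Fourier coefficients are nonnegative and sum to $1/\eta$. The triangle inequality in $L^2$ gives
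$$\Big\|\frac1R\sum_{a\in\mathcal A_k}\psi(\theta(a))-1\Big\|_{L^2}\le\frac1{\eta\sqrt R}.$$
So, except with probability $1/(\eta^2R)\le1/(4K)$, some $a_k\in\mathcal A_k$ has $|\theta(a_k)|\le\eta$. Also, except with probability $4K\eta|\mathcal T|^2=1/4$,
$$|\theta(a^*+\tau-\tau')|>2K\eta\quad\text{for all }\tau,\tau'\in\mathcal T.$$
By a union bound, some $\theta$ has all these properties. Fix it, and define
$$\mathcal S=\{y\in\Gamma:\ |\theta(y-\tau)|>K\eta\text{ for all }\tau\in\mathcal T\}.$$

If each user $k>j$ holds a gradient with message $a_k$, then $\Pr(\mathbf y\in\mathcal S)\le K^{-2}$. If user $K$ alone switches to a gradient with message $a^*$, then $\Pr(\mathbf y\in\mathcal S)\ge p(1-K^{-2})$. For large $K$, this exceeds $eK^{-2}+p/2$, contradicting DP. ∎

*Lower bound.* Let $j=\min\{K,\lfloor cd/(p\log K)\rfloor\}$, with $c$ small. By Lemma 3 and the hypothesis $d\ge C\log^2K$, every user $k\le j$ has $\log M_k\le d/4$.

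Let $X$ be uniform on $\{\pm1\}^d$, and write $\mathbf g(X)=LX/\sqrt d$. For $k\le j$, draw $X^{(k)}$ as a conditionally independent copy of $X$ given the message $\phi_k(\mathbf g(X))$. Fact 2 gives
$$\mathbb E\langle X,X^{(k)}\rangle=\mathbb E\big\|\mathbb E[X\mid\phi_k(\mathbf g(X))]\big\|^2\le d/2.$$

Compare two inputs. In the first, every user holds $\mathbf g(X)$. In the second, each user $k\le j$ holds $\mathbf g(X^{(k)})$ instead. All messages agree, so $\hat{\mathbf g}$ has the same law under both. In the direction $X/\sqrt d$, the two true averages differ by
$$\frac LK\sum_{k\le j}\Big(1-\frac{\langle X,X^{(k)}\rangle}d\Big).$$
This has expectation at least $jL/(2K)$, so it is that large for some realization. One of the two inputs then has bias at least $jL/(4K)$, which is the stated lower bound.

*Upper bound.* Use the parameters of Appendix B. If $n<d$, then $d\ge cm/\log K$, and the estimate $\hat{\mathbf g}=\mathbf 0$ with silent users suffices.

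If $n=d$, run the scheme of Appendix B with a fixed permutation, $\Pi=\mathbf I$, $\kappa=1$ and $\mathbf v=\mathbf 0$. Its privacy was proved for every value of $W$. Omitting the helpers' gradients causes bias at most $2LJ/K\le CLd\log K/m$, and rounding adds at most $\Delta\sqrt n\le L/K$. ∎
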